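# A Hierarchy of Phase Transitions for Sparse Mean Estimation under User-Level Local Privacy with K Types of Users

Claude

*Autonomous unpublished manuscript*

## Abstract

Under user-level local differential privacy, each of $n$ users protects a sample of $T$ observations with a single budget $\alpha$. For identically distributed users, Kent, Berrett and Yu showed that an $s$-sparse mean in $[-1,1]^d$ can be estimated once $n\alpha^2\gtrsim s\log(ed)$, with a risk that falls to $\exp\{-\Theta(n\alpha^2/s)\}$ as $T$ grows. We determine how far this extends to $K\ge2$ types of users, with hidden types, arbitrary unknown proportions and an $s$-sparse population mean.

For $\alpha\le1$ and $n\alpha^2\ge s$, the minimax squared error is $\min\{s,\ sd/(n\alpha^2\min(T,T_K))\}$, up to factors polynomial in $K$ and $\log(edn\alpha^2)$. Here $T_K=(d/s)^{2/K}$ for even $K$, and $T_K=\{\min(n\alpha^2,d)/s\}^{2/(K-1)}$ for odd $K$. The exponential error floor is therefore replaced by a hierarchy of polynomial floors. With three types, $n\alpha^2$ must be of order $\sqrt{sd}$, up to logarithms, however large $T$ is. The lower bounds allow full interaction, and the upper bound uses sequential interaction.

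## 1 Introduction

In the local model of differential privacy, data are randomised before they leave their owner. This is costly in high dimensions. With one observation per user, the squared error for an $s$-sparse mean in $[-1,1]^d$ is of order $sd/(n\alpha^2)$, up to logarithms, so sparsity does not remove the linear dependence on $d$ (Duchi et al., 2018; Duchi and Rogers, 2019; Acharya et al., 2020).

Several observations per user can change this. Ghazi et al. (2021) showed that a few users with large samples can solve learning problems that otherwise need exponentially many users. For sparse means, Kent et al. (2024, Section 4) proved that, when $n\alpha^2\gtrsim s\log(ed)$, the risk is at most of order
$$\frac{s\log(dnT\alpha^2)}{T}+e^{-cn\alpha^2/s}.\tag{1}$$
They also proved that the second term is unavoidable, up to the constant $c$. Ma et al. (2024) obtained related gains. The reason is that users who share a distribution can each find the relevant co-ordinates and then vote for them.

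Populations are rarely homogeneous. Cummings et al. (2022) studied heterogeneous users in the central model. In the local model, Kent et al. (2024, Appendix B) let each user sample from one component of a finite mixture. For the means of separated univariate components with comparable weights, they found that the error floor is still exponentially small.

We ask what remains of (1) under this sampling scheme, with unrestricted weights. The population mean can be sparse while the mean of every type is dense, so that no user can see its support. The types must then communicate through the private messages, and a rare type can say very little.

### 1.1 General Setup

Let $\mathcal P_{d,s,K}$ consist of all weights $\pi_1,\dots,\pi_K\ge0$ summing to one, together with distributions $P_1,\dots,P_K$ on $[-1,1]^d$ whose means $\mu_k$ satisfy
$$\|\theta\|_0\le s,\qquad\text{where }\theta=\sum_{k=1}^K\pi_k\mu_k.$$
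The $n$ users hold independent samples from $\sum_k\pi_kP_k^{\otimes T}$. Thus each user has a hidden type $k$ and $T$ independent observations from $P_k$. The case $K=1$ is the setting of (1).

In a *sequentially interactive* mechanism, each user sends one message, which may depend on earlier messages. The mechanism is user-level $\alpha$-LDP if replacing a user's whole sample changes each conditional probability of that user's message by a factor of at most $e^\alpha$. In a *fully interactive* mechanism, users may speak repeatedly over finitely many rounds, and the same ratio bound is imposed on the law of the entire transcript. Public randomness is part of the transcript $Z$. We study
$$\mathcal R_{n,T,\alpha}(K)=\inf_{\text{mechanisms}}\ \inf_{\hat\theta}\ \sup_{\mathcal P_{d,s,K}}\mathbb E\|\hat\theta(Z)-\theta\|_2^2 .$$
Our results hold for either class of mechanisms.

### 1.2 Contributions

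- For every $K\ge2$, $\alpha\le1$ and $n\alpha^2\ge s$, we prove a polynomial lower bound that does not depend on $T$. This is the main result. The construction uses types whose weights decrease geometrically in pairs.
- In the same range, we give a procedure attaining this floor, and we find the rate below the phase transition. The bounds match up to factors polynomial in $K$ and logarithms. The procedure knows $s$ and $K$, but neither the weights nor the users' types, and it needs no separation between types.
- We deduce that, for fixed $K$ and unlimited $T$, the required value of $n\alpha^2$ is $s(d/s)^{1-1/\lceil K/2\rceil}$, up to logarithms. With about $2\log(ed/s)$ types, additional observations per user improve the worst-case risk by at most logarithmic factors.

### 1.3 Notation

Write $m=n\alpha^2$, $m_0=m\wedge d$ and $[K]=\{1,\dots,K\}$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $c,C$ are positive absolute constants that may change between lines. Logarithms are natural. The map $\Pi_b$ clips each co-ordinate to $[-b,b]$.

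## 2 Sparse Mean Estimation with K Types

Define
$$T_K=\begin{cases}(d/s)^{2/K},&K\text{ even},\\[2pt] (m_0/s)^{2/(K-1)},&K\text{ odd}.\end{cases}$$

**Theorem 1.** *Let $K\ge2$, $1\le s\le d$, $T\ge1$, $\alpha\in(0,1]$ and $m=n\alpha^2\ge s$. Then*
$$s\wedge\frac{sd}{m}\left\{\frac1T\vee\frac1{K^4\log(edK)\,T_K}\right\}\ \lesssim\ \mathcal R_{n,T,\alpha}(K)\ \lesssim\ s\wedge\{K\log(edm)\}^{20}\,\frac{sd}{m}\left\{\frac1T\vee\frac1{T_K}\right\}.$$
*The lower bound holds for fully interactive mechanisms. The upper bound is attained by a sequentially interactive mechanism.*

Below $T_K$, the rate is that of $nT$ users with one observation each. Beyond $T_K$, further observations bring no polynomial improvement. We have not optimised the logarithmic factors.

**Corollary 2.** *In the setting of Theorem 1, let $m^*=s(d/s)^{1-1/\lceil K/2\rceil}$.*

*(i) If $m\le m^*/\{K^4\log(edK)\}$, then $\mathcal R_{n,T,\alpha}(K)\gtrsim s$ for every $T$. If $m\ge m^*$ and $T\ge d/s$, then $\mathcal R_{n,T,\alpha}(K)\lesssim\{K\log(edm)\}^{20}sm^*/m$.*

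*(ii) If $K\ge2\lceil\log(ed/s)\rceil$, then $\mathcal R_{n,T,\alpha}(K)\gtrsim s\wedge sd/\{m\log^5(ed)\}$ for every $T$.*

The upper bound is proved in Appendix A, the lower bounds in Appendix B and the corollary in Appendix C.

### 2.1 Estimation Procedure

A type of weight $\pi$ can transmit about $m\pi^2$ bits, but it can read the whole transcript. Order the weights as $\pi_1\ge\dots\ge\pi_K$. Informally, types $1,\dots,r-1$ publish a linear sketch of length about $m\pi_{r-1}^2$. Users of type $r$ add their own contribution, decode locally and vote for a support. Lighter types are ignored, which costs a squared error of about $(d/m)(\pi_{r+1}/\pi_{r-1})^2$ per co-ordinate. This ratio skips one type, which explains the dependence on the parity of $K$.

For a large absolute constant $C_0$, put
$$\Lambda=C_0K\log(edm),\quad T^*=T\wedge T_K,\quad \varrho=\sqrt{\frac d{mT^*}},\quad \tau=\frac{\Lambda^2}{\sqrt m},\quad \varepsilon=\Lambda\tau\sqrt s,$$
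$$\lambda=\frac{\Lambda^4}{\sqrt{T^*}},\quad \beta_0=\sqrt{\frac{m_0}m},\quad \sigma=\sqrt{\frac{\Lambda d}{T^*}},\quad \Delta=6\Lambda^4\sigma,\quad a=\Lambda^9\varrho .$$
Since $1\le T^*\le d/s$, we have $\varrho^2\ge s/m$.

Let $x$ denote a user's sample mean. To *query* a vector-valued function $\phi(x)$ is to project it onto the Euclidean unit ball and estimate its expectation from $\lfloor n/\Lambda^3\rfloor$ fresh users, by the mechanism of Lemma 7. With high probability, the error is at most $\tau/2$ in each of a prescribed list of directions. These are the co-ordinate directions unless stated otherwise.

Two cases are immediate. If $\Lambda^4\varrho\ge1$, return zero. Otherwise, if $\lambda\ge1$, query $x/\sqrt d$, rescale and keep the $s$ entries of largest magnitude. In the remaining case,
$$\Lambda^4\varrho<1,\qquad\lambda<1,\qquad m_0\ge\Lambda^8s,\qquad\Lambda\varepsilon\le\beta_0\le1,\tag{2}$$
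and we build a set $S$ of candidate co-ordinates in two ways.

**Local selection.** Each user forms the set $J$ of the $s$ entries of $x$ of largest magnitude. Query $\mathbf 1_J/\sqrt s$. Add to $S$ each co-ordinate whose estimated share of votes is at least $1/(4K)$.

**Selection by sketching.** For each power of two $\beta\in[\varepsilon/2,\beta_0]$, make $\lceil\log_2m\rceil$ independent runs of the following algorithm.

> **Algorithm 1.** Let $B=\lfloor(\beta/(16\tau))^2\rfloor$. Publicly draw $g\sim N(0,I_d)$, $U\sim\mathrm{Unif}[0,\Lambda^2\sigma]$ and a $B\times d$ matrix $A$ with independent $N(0,1/B)$ entries.
>
> 1. *Label.* A user's label is $\lfloor(\langle g,x\rangle+U)/(\Lambda^2\sigma)\rfloor$, clipped to $[-3d,3d]$. Query its indicator vector to obtain frequencies $\hat p_l$. Let $H=\{l:\hat p_l\ge\beta/2\}$.
> 2. *Localise.* Start with centres $z_l=0\in\mathbb R^B$ for $l\in H$, and radius $R=2\sqrt d+2\sigma$. While $R>2\Delta$, query the vector with $(Ax-z_l)/R$ in block $l$ if the user's label is $l\in H$, and zeros elsewhere. Add $R/\hat p_l$ times block $l$ of the answer to $z_l$, and replace $R$ by $R/4+\Delta$.
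> 3. *Refine.* Query $\mathbf 1\{l\in H\}(Ax-z_l)/(2\Delta)$, where $l$ is the user's label, in the directions of the columns of $A$. Let $\hat\psi$ be $2\Delta$ times the answer.
> 4. *Decode.* A user with label $l$ finds the first $s$-set $J\subseteq[d]$, in a fixed order, for which
> $$\Big\|A^\top\Big(\hat\psi+\sum_{h\in H}w_hz_h+w\,Ax-A\theta'\Big)\Big\|_\infty\le a\tag{3}$$
> has a solution with $\theta'$ supported on $J$ and $|w_h-\hat p_h|\le\tau$ for $h\in H$. We require $w=0$ if $l\in H$. Otherwise we require $w\in[0,\beta]$ and $|w-\hat p_l|\le a$. If there is no solution, $J=\emptyset$.
> 5. *Vote.* Query the vector with $\mathbf 1_J/\sqrt s$ in block $l$, giving estimates $\hat f_{lj}$ of $\mathbb P(\text{label}=l,\ j\in J)$. Select $j$ if $\hat f_{lj}\ge\hat p_l/(4K)$ for some $l$ with $\hat p_l\ge\varepsilon/2$. Add the selected co-ordinates to $S$, unless there are more than $16K^2s$ of them.

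Finally, query $x_S/\sqrt{|S|}$ and rescale to estimate $\theta$ on $S$, using zero elsewhere. In every case, return a nearest $s$-sparse point of $[-1,1]^d$ to the estimate.

For large $C_0$, there are at most $\Lambda^3$ queries. Each user speaks at most once, so the procedure is sequentially interactive and $\alpha$-LDP. Step 2 uses shrinking balls as in Biswas et al. (2020), and (3) is a constraint of the kind introduced by Candès and Tao (2007). We do not claim computational efficiency.

### 2.2 Discussion

Table 1 compares the first levels of the hierarchy with the homogeneous case. Without privacy, thresholding gives risk $O(s\log(ed)/n)$ for every $K$, so the polynomial dependence on $d$ is caused by privacy.

| Types | Risk as $T\to\infty$ | Transition at $T=$ | Required $m$ |
|---|---|---|---|
| 1 (Kent et al., 2024) | $e^{-m/s}$ | $e^{m/s}$ | $s$ |
| 2 | $s^2/m$ | $d/s$ | $s$ |
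| 3 | $s^2d/m^2$ | $m/s$ | $s^{1/2}d^{1/2}$ |
| 4 | $s^{3/2}d^{1/2}/m$ | $(d/s)^{1/2}$ | $s^{1/2}d^{1/2}$ |
| 5 | $s^{3/2}d/m^{3/2}$ | $(m/s)^{1/2}$ | $s^{1/3}d^{2/3}$ |
| 6 | $s^{4/3}d^{2/3}/m$ | $(d/s)^{1/3}$ | $s^{1/3}d^{2/3}$ |
| $2\lceil\log(ed/s)\rceil$ | $sd/m$ | $1$ | $d$ |

*Table 1. Rates for $m=n\alpha^2$, with $m\le d$ in the first six rows. Risks are capped at $s$. Logarithmic factors and constants in exponents are omitted.*

**The role of rare types.** The lower bound $s\wedge sd/(mT)$ uses two types of equal weight. The higher floors need unequal weights. Indeed, if every non-zero weight is at least $\varepsilon$, the upper bound holds with $d/s$ in place of $T_K$ (see the remark after Lemma 3).

**Related lower bounds.** The closest work is in communication complexity. Joseph et al. (2020) related sequentially interactive LDP with two equally likely inputs to two-party communication. Our relabelling of users in Appendix B.3 is a weighted version of that idea. Bar-Yossef et al. (2004) proved a two-party lower bound for Gap-$\ell_\infty$, the problem of detecting one large co-ordinate in a difference of two vectors. Price and Woodruff (2013) used direct sums of that problem to study sparse recovery. Inequality (6) below is the cut-and-paste step of Bar-Yossef et al. (2004).

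These results suggest the exponent $1/2$ for three types, since a rare third type can hide a dense discrepancy between the other two. For general $K$, we must also control a chain of intermediate types with different capacities, and a last type that can transmit a small multiple of $s$ bits. We do this with an entropy inequality that tolerates a change of measure of that size (Lemma 6), and a Fisher information bound along two interlaced chains. For earlier Fisher information bounds under LDP, see Barnes et al. (2020). To our knowledge, the hierarchy in Theorem 1 is new.

## 3 Conclusions

For $\alpha\le1$, the dimension-free behaviour in (1) does not survive arbitrary mixtures of even a few types. With two types, a polylogarithmic number of users per non-zero co-ordinate still suffices at constant $\alpha$, provided that $T$ is of order $d/s$. With three or more types, no value of $T$ achieves this, and Theorem 1 gives the exponent for every $K$.

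The exact logarithmic factors remain open, as does the regime $\alpha>1$. Our procedure relies on rare types reading earlier messages, so non-interactive mechanisms may have a different hierarchy.

## Appendix A. Proof of the Upper Bound

Call a probability *negligible* if it is at most $(edm)^{-10}$. For large $C_0$, any fixed polynomial in $d,m,\Lambda$ multiplied by $e^{-c\Lambda}$ is negligible. By Lemma 7, all queries have error at most $\tau/2$, except with negligible probability. We work on this event.

### A.1 Preliminary Results

Assume (2), and order $\pi_1\ge\dots\ge\pi_K\ge\pi_{K+1}=0$. A power of two $\beta\in[\varepsilon/2,\beta_0]$ is *separating* if both of the following hold:

- $\pi_1\ge\beta$;
- at most one type has weight in $(2K\lambda\beta,\beta)$, and any such type has weight at least $\varepsilon$.

We call that type *exceptional*. The other types of weight below $\beta$ are *light*. Each light type has weight at most $2K\lambda\beta$.

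**Lemma 3.** *Either a separating $\beta$ exists, or $m\le d$ and $\pi_2\le\Lambda^4\varrho$.*

*Proof.* Put $\pi_k'=\pi_k\wedge\beta_0$. When $\pi_k\ge\varepsilon$, let $\beta(k)$ be the power of two with $\beta(k)\le\pi_k'<2\beta(k)$. It lies in $[\varepsilon/2,\beta_0]$. Note that $\pi_1'\ge\beta_0/K\ge\varepsilon$.

If $m>d$ and $\pi_2\le\Lambda^4\varrho$, then $\pi_2\le\lambda\beta_0\le2K\lambda\beta(1)$, so $\beta(1)$ is separating.

Now suppose that $\pi_2>\Lambda^4\varrho$. Since $\Lambda^4\varrho\ge\varepsilon$, the index $\bar r=\max\{r:\pi_r\ge\varepsilon\}$ is at least two. If $\pi_{r+1}\le\lambda\pi_{r-1}'$ for some $2\le r\le\bar r$, then $\beta(r-1)$ is separating, because only type $r$ can be exceptional.

Otherwise $\bar r<K$, and $\pi_{r+1}'\ge\lambda\pi_{r-1}'$ for all $2\le r\le\bar r$. Define
$$e_1=\beta_0,\qquad e_2=\Lambda^4\varrho=\lambda\sqrt{d/m},\qquad e_{k+2}=\lambda e_k.$$
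By (2) this sequence is non-increasing, and by induction $\pi_{\bar r+1}\ge e_{\bar r+1}/K\ge e_K/K$. For odd $K$ we have $e_K=\beta_0\lambda^{(K-1)/2}$, and for even $K$ we have $e_K=\sqrt{d/m}\,\lambda^{K/2}$. In both cases, $T^*\le T_K$ gives $e_K\ge\Lambda^4\sqrt{s/m}=\Lambda\varepsilon$. Hence $\pi_{\bar r+1}\ge\varepsilon$, a contradiction. ∎

*Remark.* The last paragraph is the only place where we need $T^*\le T_K$ rather than $T^*\le d/s$. That case cannot arise when all non-zero weights are at least $\varepsilon$, since then $\pi_{\bar r+1}=0$.

**Lemma 4.** *Let $\beta$ be separating. There is an event of probability at least $1/2$, determined by $(g,U,A)$ and the population, on which a run with accurate queries adds a set $S'$ satisfying $\sum_{j\notin S'}\theta_j^2\le2\Lambda^{20}s\varrho^2$.*

*Proof.* **Step 1: The good event.** The range of $\beta$ gives $Cs\Lambda\le B\le d/16$, so Lemma 8 applies. Its constant $\Gamma$ satisfies $\Gamma\le64\tau\sqrt{\Lambda d}/\beta$.

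Call a user of type $k$ *regular* if $\xi=x-\mu_k$ satisfies
$$\|\xi\|_\infty\le\sqrt{\Lambda/T^*},\quad|\langle g,\xi\rangle|\le\sqrt\Lambda\,\sigma,\quad\|A\xi\|_2\le2\sigma,\quad\|A^\top A\xi\|_\infty\le\Gamma\sqrt{\Lambda/T^*}.$$
For large $C_0$, each of the following holds with probability at least $0.9$.

(a) Within every type, the fraction of irregular users is negligible. This follows from Hoeffding's inequality, Gaussian tails, Lemma 8(i) and Markov's inequality.

(b) For all $k,k'$, we have $|\langle g,\mu_k\rangle|\le\sqrt{\Lambda d}$ and $|\langle g,\mu_k-\mu_{k'}\rangle|\ge\|\mu_k-\mu_{k'}\|_2/\Lambda^2$. Also, $\langle g,\mu_k\rangle+U$ is further than $\sqrt\Lambda\sigma$ from $\Lambda^2\sigma\mathbb Z$. The failure probability is at most $2Ke^{-\Lambda/2}+K^2/\Lambda^2+2K/\Lambda^{3/2}$.

(c) Lemma 8(i) holds for all the vectors $\mu_k$ and $\mu_k-\mu_{k'}$, and Lemma 8(ii) holds for $E=\mathrm{span}(\mu_1,\dots,\mu_K)$.

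Assume (a)–(c). Form the *regular population* by conditioning each type on regularity and keeping its weight. By (a), every answer is within $\tau$ of the corresponding expectation in this population. Its type means $\mu_k^\circ$ satisfy $\|\mu_k^\circ-\mu_k\|_\infty\le2(edm)^{-10}$. We use this population from now on.

By (b), all users of type $k$ have the same label $l_k$, and clipping does not affect it. Types sharing a label have means within distance $\Lambda^4\sigma$. So the vectors $Ax$ of users sharing a label form a set of diameter at most $2\Lambda^4\sigma+4\sigma\le\Delta$.

Let $p_l=\sum_{k:l_k=l}\pi_k$, so that $|\hat p_l-p_l|\le\tau$. Then $H$ consists of at most $K$ labels, each carried by some type. It contains the label of every type of weight at least $\beta$.

**Step 2: Localisation.** We claim that $\|Ax-z_l\|_2\le R$ throughout, for all users with label $l\in H$. This holds initially. Let $\bar z_l$ be the mean of $Ax$ over these users. Block $l$ of the answer is within $\tau\sqrt B$ of $p_l(\bar z_l-z_l)/R$. The updated centre is therefore within
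$$R\tau(1+\sqrt B)/\hat p_l\le4R\tau\sqrt B/\beta\le R/4$$
of $\bar z_l$, which proves the claim. The loop ends after $O(\log(ed))$ iterations, with $R\le2\Delta$. Since the columns of $A$ have norm at most two,
$$\|A^\top(\hat\psi-\psi)\|_\infty\le4\Delta\tau,\qquad\text{where }\psi=\sum_{k:l_k\in H}\pi_k(A\mu_k^\circ-z_{l_k}).$$

**Step 3: Feasibility of the truth.** If there is an exceptional type with label outside $H$, call it $r$ and put $w^*=\pi_r$. Otherwise put $r=1$ and $w^*=0$. In both cases $\pi_r\ge\varepsilon$, and $r$ is a heaviest type with its label, so $\pi_r\ge p_{l_r}/K$.

Consider a user of type $r$. At $(w_h,w,\theta')=(p_h,w^*,\theta)$, the vector in parentheses in (3) is
$$(\hat\psi-\psi)+\sum_{k:l_k\in H}\pi_kA(\mu_k^\circ-\mu_k)+w^*A\xi-\sum_{k\text{ light},\ l_k\notin H}\pi_kA\mu_k .$$
After multiplication by $A^\top$, the four terms have sup-norms at most
$$24\Lambda^{13/2}\varrho,\qquad\varrho,\qquad\beta\Gamma\sqrt{\Lambda/T^*}\le64\Lambda^3\varrho,\qquad2K^2\lambda\beta\Gamma\le128K^2\Lambda^{13/2}\varrho.$$
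Their sum is at most $a$. If $l_r\notin H$, then also $w^*<\beta$ and $|w^*-\hat p_{l_r}|\le\tau+2K^2\lambda\beta\le a$. Hence this point is feasible.

**Step 4: Accuracy of every feasible point.** Subtract the constraint at the truth from the constraint at any feasible point. This gives
$$\Big\|A^\top\Big(\sum_{h\in H}(w_h-p_h)z_h+(w-w^*)Ax+A(\theta-\theta')\Big)\Big\|_\infty\le2a.$$
For each $h\in H$, choose a type $k(h)$ with that label. Then $\|z_h-A\mu_{k(h)}\|_2\le3\Delta$. Replacing every $z_h$ by $A\mu_{k(h)}$ changes the left side by at most $12K\tau\Delta\le a$. Replacing $x$ by $\mu_r$ changes it by at most $\beta\Gamma\sqrt{\Lambda/T^*}\le a$. Thus $\|A^\top A(\theta-\theta'+v)\|_\infty\le4a$, where
$$v=\sum_{h\in H}(w_h-p_h)\mu_{k(h)}+(w-w^*)\mu_r\in E,\qquad\|v\|_\infty\le2K\tau+2a\le3a.$$
Lemma 8(ii) gives $\|\theta-\theta'\|_2\le\Lambda\sqrt s\,a$. Every user of type $r$ therefore has $\sum_{j\notin J}\theta_j^2\le\Lambda^{20}s\varrho^2$.

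**Step 5: Voting.** At most $K$ labels have $\hat p_l\ge\varepsilon/2$. For these labels, the error in $\hat f_{lj}$ is at most $\tau\sqrt s\le\hat p_l/(8K)$, and $7/8\le p_l/\hat p_l\le2$. The true frequencies sum over $j$ to at most $sp_l$. So each label selects at most $16Ks$ co-ordinates, and the output is not discarded.

If at least half of type $r$ votes for $j$, then $\hat f_{l_rj}\ge p_{l_r}/(2K)-\hat p_{l_r}/(8K)\ge\hat p_{l_r}/(4K)$, and $j$ is selected. Hence $\sum_{j\notin S'}\theta_j^2$ is at most twice the average of $\sum_{j\notin J}\theta_j^2$ over type $r$. ∎

### A.2 Proof of Theorem 1 (Upper Bound)

The loss is always at most $4s$, so it suffices to bound the risk by $C\Lambda^{20}s\varrho^2$. This is immediate if $\Lambda^4\varrho\ge1$.

If $\|y-\theta\|_\infty\le\eta$, then the $s$ entries of $y$ of largest magnitude include every $j$ with $|\theta_j|>2\eta$. When $\lambda\ge1$, taking $\eta=\tau\sqrt d$ gives a loss of order $s\tau^2d\le\Lambda^{12}s\varrho^2$.

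Now assume (2). Vote shares in local selection have error at most $\tau\sqrt s\le1/(8K)$, so that step adds at most $8Ks$ co-ordinates. Suppose that $m\le d$ and $\pi_2\le\Lambda^4\varrho$. Then at least half of type 1 has
$$\|x-\theta\|_\infty\le2K\pi_2+\sqrt{\Lambda/T^*}\le\Lambda^5\varrho.$$
Since $\pi_1\ge1/K$, local selection keeps every $j$ with $|\theta_j|>2\Lambda^5\varrho$. In all other cases, Lemma 3 gives a separating $\beta$, and with probability at least $1-1/m$ one of its runs satisfies Lemma 4. Either way,
$$\sum_{j\notin S}\theta_j^2\le2\Lambda^{20}s\varrho^2 .$$

There are $O(\log^2(em))$ runs, so $|S|\le\Lambda^2s$. The last query has squared error at most $\tau^2|S|^2\le\Lambda^8s\varrho^2$. The final projection at most doubles the distance to $\theta$. The failure events have total probability at most $2/m$ and contribute at most $8s/m\le8s\varrho^2$. ∎

## Appendix B. Proof of the Lower Bounds

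The tuning symbols of Section 2.1 are not used in this appendix, and some letters are reused.

### B.1 Preliminary Results

Every type will have a product distribution on $\{-1,1\}^d$, determined by its mean. Fix a fully interactive mechanism and a reference sample $x^\circ$. Let $\nu$ be the law of the transcript when all users hold $x^\circ$. Group the likelihood ratios of the messages by speaker. For samples $x_1,\dots,x_n$, the transcript then has $\nu$-density $\prod_if_i(z,x_i)$, with $f_i(\cdot,x^\circ)=1$. Privacy gives $e^{-\alpha}\le f_i\le e^\alpha$.

Suppose that each $h_i$ is a real linear combination of the functions $f_i(\cdot,x)$, with coefficients summing to $c_i$. Expanding the product gives
$$\int\prod_ih_i\,d\nu=\prod_ic_i.\tag{4}$$
We call $h_i$ a *factor* if it is positive and $c_i=1$. One example is $F_i(z,\mu)$, the expectation of $f_i(z,\cdot)$ under $T$ observations with mean $\mu$.

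**Lemma 5.** *If $h_i,h_i'$ are factors with $|h_i'/h_i-1|\le\gamma_i$, then $\int\prod_i(h_i'^2/h_i)\,d\nu\le\prod_i(1+\gamma_i^2)$.*

*Proof.* We have $0\le h_i'^2/h_i=2h_i'-h_i+(h_i'-h_i)^2/h_i\le2h_i'-(1-\gamma_i^2)h_i$. Apply (4). ∎

**The prior.** Fix $b>0$ and $0<a\le b/2$. Take $s$ disjoint blocks of $D=\lfloor d/s\rfloor$ co-ordinates. Let $V_1,\dots,V_s$ be independent $\mathrm{Ber}(1/4)$ variables. In each block with $V_l=1$, independently choose a uniform co-ordinate and set it to $\pm a$ with a uniform sign. Set all other co-ordinates to zero, and call the resulting vector $\vartheta$. Independently draw $t\sim N(0,\sigma_0^2I_d)$, where $\sigma_0=b/8$, and write $\varphi$ for its density. The target is
$$\theta=\Pi_b(\vartheta+t)-\Pi_b(t).\tag{5}$$
It is always $s$-sparse. On any given block, it equals $\vartheta$ except with probability at most $\mathbb P(|N(0,1)|>4)<0.001$.

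**Lemma 6.** *Let $\mathbb P$ and $\mathbb Q$ be laws under which $(\vartheta,t)$ has this prior. Suppose that, under $\mathbb Q$, an observation $Y$ has conditional density*
$$G_1(y,\vartheta+t)\,G_2(y,t)$$
*given $(\vartheta,t)$, where $G_1,G_2$ are positive and locally Lipschitz in their second arguments. Put*
$$\bar I(V,Y)=\mathbb E_{\mathbb Q}\big[\|\nabla_t\log(\varphi G_1G_2)\|_2^2\bigm|V,Y\big].$$
*If $D_{\rm KL}(\mathbb P\|\mathbb Q)\le s/20$ and $a^2\,\mathbb E_{\mathbb P}\bar I\le d/4$, then*
$$\mathbb E_{\mathbb P}\big[\|\hat\theta(Y)-\theta\|_2^2\,\mathbf 1_{\mathcal E}\big]\ge sa^2/250$$
*for every estimator $\hat\theta$ and every event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le0.001$.*

*Proof.* **Step 1: Adding non-zero co-ordinates.** Fix $y$ and $\vartheta$. Define
$$q_\vartheta=\int\varphi(t)G_1(y,\vartheta+t)G_2(y,t)\,dt.$$
Let $\rho=\varphi G_1G_2/q_\vartheta$ be the posterior density of $t$, and let $I(\vartheta,y)=4\int\|\nabla\sqrt\rho\|_2^2$. Then $\bar I=\mathbb E_{\mathbb Q}[I\mid V,Y]$.

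Write $g_1(t)=G_1(y,\vartheta+t)$ and $g_2(t)=\varphi(t)G_2(y,t)$. For any $\delta\in\mathbb R^d$, a change of variable and the AM–GM inequality give
$$\frac{q_{\vartheta+\delta}+q_{\vartheta-\delta}}2=\int\frac{g_1(t+\delta)g_2(t)+g_1(t)g_2(t+\delta)}2\,dt\ \ge\ q_\vartheta\int\sqrt{\rho(t)\rho(t+\delta)}\,dt.\tag{6}$$
Let $\zeta$ have as its density the squared modulus of the unitary Fourier transform of $\sqrt\rho$. By Plancherel's theorem, the last integral equals $\mathbb E\cos\langle\zeta,\delta\rangle$, and $\mathbb E\|\zeta\|_2^2=I/4$.

Now let $\delta$ follow the prior of $\vartheta$ on the blocks where $\vartheta$ vanishes, and be zero elsewhere. It is symmetric. Since $1-\cos u\le u^2/2$ for all $u$, and $1-u\ge e^{-2u}$ on $[0,1/2]$,
$$\mathbb E_\delta\cos\langle\zeta,\delta\rangle=\prod_{\text{empty blocks}}\Big\{1-\frac1{4D}\sum_{j\in\text{block}}(1-\cos a\zeta_j)\Big\}\ge\exp\Big(-\frac{a^2\|\zeta\|_2^2}{4D}\Big).$$
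Jensen's inequality in $\zeta$ yields
$$\mathbb E_\delta\,q_{\vartheta+\delta}\ge q_\vartheta\,e^{-\kappa I(\vartheta,y)},\qquad\kappa=\frac{a^2}{16D}\le\frac{a^2s}{8d}.\tag{7}$$

**Step 2: Posterior entropy.** For $v\in\{0,1\}^s$, let $q_v=\mathbb E[q_\vartheta\mid V=v]$, and let $\bar q=\mathbb Eq_\vartheta$. The event that $V\ge v$ co-ordinatewise has probability $4^{-|v|}$. Conditional on it, the signal is distributed as a draw with pattern $v$ plus an independent $\delta$ as above. By (7) and Jensen's inequality,
$$\bar q\ge4^{-|v|}\,\mathbb E[q_\vartheta e^{-\kappa I}\mid V=v]\ge4^{-|v|}q_v\,e^{-\kappa\bar I(v,y)}.$$
Bayes' formula now gives $\mathbb Q(V=v\mid y)\le(3/4)^{s-|v|}e^{\kappa\bar I(v,y)}$. By the chain rule for relative entropy,
$$H_{\mathbb P}(V\mid Y)\ge\mathbb E_{\mathbb P}\log\frac1{\mathbb Q(V\mid Y)}-D_{\rm KL}(\mathbb P\|\mathbb Q)\ge\frac{3s}4\log\frac43-\frac s{32}-\frac s{20}\ge\frac s{10}.$$

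**Step 3: Estimation error.** Let $\hat V_l=1$ if the restriction of $\hat\theta$ to block $l$ has norm above $a/2$, and $\hat V_l=0$ otherwise. Let $\bar p$ be the average of $\mathbb P(\hat V_l\ne V_l)$ over the blocks. By Fano's inequality and concavity, the binary entropy of $\bar p$ is at least $1/10$, so $\bar p\ge0.02$. A misclassified block on which $\theta=\vartheta$ contributes at least $a^2/4$ to the loss. The expectation in the lemma is therefore at least $s(0.02-0.002)a^2/4\ge sa^2/250$. ∎

### B.2 Proof of Theorem 1 (T-Dependent Lower Bound)

Take $b=1/4$ and two types of weight $1/2$, with means $\mu_1=2\Pi_b(\vartheta+t)$ and $\mu_2=-2\Pi_b(t)$. The population mean is (5). Let $Y$ consist of $Z$ and the types $\iota_1,\dots,\iota_n$ of the users. Its density $\prod_iF_i(z,\mu_{\iota_i})$ has the form required by Lemma 6, and we take $\mathbb Q=\mathbb P$.

The scores of a user's sample with respect to the co-ordinates of its mean $\mu$ are centred and orthogonal. Their variances are $T/(1-\mu_j^2)\le4T/3$. Bessel's inequality gives
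$$\|\nabla_\mu F_i\|_2^2\le\tfrac43T(e^\alpha-1)^2\lesssim T\alpha^2.$$
Each partial derivative of $F_i$ has coefficients summing to zero. By (4), the vectors $\nabla_t\log F_i$ of distinct users are therefore orthogonal in expectation. Since $F_i\ge e^{-1}$ and $\Pi_b$ is 1-Lipschitz, we obtain $\mathbb E\bar I\lesssim d+mT$.

Lemma 6 applies with $a^2=c\{1\wedge d/(mT)\}$, and gives $\mathcal R_{n,T,\alpha}(K)\gtrsim s\wedge sd/(mT)$. ∎

### B.3 Proof of Theorem 1 (T-Independent Lower Bound)

**Step 1: Choosing the weights.** Define
$$\omega_1=\frac{m_0}m,\qquad\omega_2=1\wedge\frac d{mT_K},\qquad\omega_{k+2}=\frac{\omega_k}{T_K}.$$
Since $T_K\ge1$, this sequence is non-increasing. The definition of $T_K$ gives $\omega_K\le s/m$ for both parities. For a small absolute constant $c_0$, set
$$\pi_2^2=c_0\omega_2,\qquad\pi_k^2=\frac{c_0\omega_k}{K^2}\quad(3\le k\le K),\qquad\pi_1=1-\sum_{k\ge2}\pi_k\ge\frac12.$$
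The weights are non-increasing, and
$$2000\,Km\pi_K^2\le s/20.\tag{8}$$

**Step 2: Constructing two chains.** Use the prior with $b=\pi_2/2$. Put $u_{-1}=\Pi_b(\vartheta+t)$ and $u_0=-\Pi_b(t)$. For $k\in[K-1]$, independently draw
$$u_k\sim N(0,\sigma_k^2I_d),\qquad\sigma_k^2=\frac{\pi_{(k+2)\wedge K}^2}{C_1\log(edK)}.$$
Define
$$y_k=u_{k-2}-u_k\quad(1\le k<K),\qquad y_K=u_{K-2}+u_{K-1},\qquad\mu_k=\Pi_1(y_k/\pi_k).$$
The sum telescopes to $\sum_ky_k=u_{-1}+u_0=\theta$.

Let $\mathcal E$ be the event that $\|u_k\|_\infty\le\pi_{(k+2)\wedge K}/2$ for all $k\in[K-1]$. For large $C_1$, we have $\mathbb P(\mathcal E^c)\le0.001$. On $\mathcal E$, each $\|y_k\|_\infty\le\pi_k$, so no $y_k/\pi_k$ is clipped. The population then lies in $\mathcal P_{d,s,K}$ and has mean $\theta$.

**Step 3: Relabelling the users.** The transcript has density $\prod_i\sum_k\pi_kF_i(z,\mu_k)$. Set
$$w_k=\frac45\pi_k+\frac1{5K},\qquad h_{ik}(z)=1+\frac{\pi_k}{w_k}\{F_i(z,\mu_k)-1\}.$$
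Since $\pi_k/w_k\le5/4$ and $F_i\ge e^{-1}$, each $h_{ik}$ is a factor satisfying
$$h_{ik}\ge1/5,\qquad|h_{ik}-1|\le2\alpha\pi_k/w_k.$$
Moreover, $\sum_kw_kh_{ik}=\sum_k\pi_kF_i(\cdot,\mu_k)$. We may therefore generate $Z$ by drawing independent artificial labels $\iota_i\sim w$, and then drawing $Z$ with density $\prod_ih_{i\iota_i}$. This is a probability density by (4).

Let $Y=(Z,\iota_1,\dots,\iota_n)$, and let $\mathbb P$ be the resulting joint law of all the variables. Let $\mathbb Q$ be the law obtained by replacing each $h_{iK}$ by $1$.

Consider two such densities $q,q'$ of $Y$ that differ only in the factors of types in a set $\mathcal K$. The difference may be a change of means or a replacement by $1$. Apply Lemma 5 with $\gamma_i=20\alpha(\pi_{\iota_i}/w_{\iota_i})\mathbf 1\{\iota_i\in\mathcal K\}$, and average over the labels. Since $w_k\ge1/(5K)$,
$$\int\frac{q'^2}q\le\Big(1+400\alpha^2\sum_{k\in\mathcal K}\frac{\pi_k^2}{w_k}\Big)^n\le\exp\Big(2000Km\sum_{k\in\mathcal K}\pi_k^2\Big).\tag{9}$$
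In particular, $D_{\rm KL}(\mathbb P\|\mathbb Q)\le2000Km\pi_K^2\le s/20$, by (8).

Under $\mathbb Q$, the factors of odd types depend only on $\vartheta+t$ and $u_1,u_3,\dots$. Those of even types depend only on $t$ and $u_2,u_4,\dots$. Integrating out these two independent Gaussian families gives the factorisation required by Lemma 6. Each of its two functions is either constant or a Gaussian smoothing of a bounded positive function, composed with $\Pi_b$. Both are therefore positive and Lipschitz.

**Step 4: Computing the score.** Given $(\vartheta,t)$, change variables from $(u_k)_{k\in[K-1]}$ to $(y_k)_{k\in[K-1]}$. The Jacobian has modulus one, and
$$u_k=\begin{cases}\Pi_b(\vartheta+t)-(y_1+y_3+\dots+y_k),&k\text{ odd},\\ -\Pi_b(t)-(y_2+y_4+\dots+y_k),&k\text{ even}.\end{cases}$$
Under $\mathbb Q$, the law of $Y$ given $y_1,\dots,y_{K-1}$ does not depend on $t$. Differentiation in $t$ therefore acts only on the Gaussian densities. For almost every $t$,
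$$\nabla_t\log(\varphi G_1G_2)=-\frac t{\sigma_0^2}+\sum_{k=1}^{K-1}\frac{M_k\,\mathbb E_{\mathbb Q}[u_k\mid\vartheta,t,Y]}{\sigma_k^2},$$
where each $M_k$ is diagonal with entries in $\{-1,0,1\}$. Put
$$N_0=\|t/\sigma_0\|_2^2,\qquad N_k=\big\|\mathbb E_{\mathbb Q}[u_k/\sigma_k\mid\vartheta,t,Y]\big\|_2^2,\qquad\bar N_k=\mathbb E_{\mathbb Q}[N_k\mid V,Y].$$
The Cauchy–Schwarz inequality gives
$$\bar I\le\frac{2\bar N_0}{\sigma_0^2}+2K\sum_{k=1}^{K-1}\frac{\bar N_k}{\sigma_k^2}.\tag{10}$$

**Step 5: Bounding the information in each link.** By Jensen's inequality, $\mathbb E_{\mathbb Q}e^{N_k/4}\le2^{d/2}$ for all $k\ge0$.

For $k\ge1$ there is a second bound. Condition on $(\vartheta,t)$, and write $q$ for densities of $Y$ under $\mathbb Q$. A law with mean $\eta$ has relative entropy at least $\|\eta\|_2^2/2$ with respect to $N(0,I_d)$. Also, $\exp D_{\rm KL}\le1+\chi^2$. Apply these two facts to the posterior of $u_k/\sigma_k$ and average over $Y$ to obtain
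$$\mathbb E_{\mathbb Q}e^{N_k/2}\le\mathbb E\int\frac{q(y\mid u_k)^2}{q(y)}\le\mathbb E\int\frac{q(y\mid u)^2}{q(y\mid u')}\le\exp(4000Km\pi_k^2).$$
Here $u=(u_1,\dots,u_{K-1})$, and $u'$ is $u$ with $u_k$ independently resampled. The second inequality is the joint convexity of $(p,q)\mapsto p^2/q$. The third is (9), because under $\mathbb Q$ the variable $u_k$ affects at most types $k$ and $k+2$.

The Donsker–Varadhan inequality and Jensen's inequality give
$$\tfrac14\mathbb E_{\mathbb P}\bar N_k\le D_{\rm KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^{N_k/4}.$$
The divergence is at most $d\wedge2000Km\pi_k^2$ for every $k\ge1$. Hence
$$\mathbb E_{\mathbb P}\bar N_0\lesssim d,\qquad\mathbb E_{\mathbb P}\bar N_k\lesssim d\wedge Km\pi_k^2\lesssim\begin{cases}Km\omega_k,&k=1,2,\\ m\omega_k,&k\ge3.\end{cases}$$

**Step 6: Completing the proof.** Since $\omega$ is non-increasing, $\omega_{(k+2)\wedge K}\ge\omega_k/T_K$. Thus $\sigma_k^{-2}\lesssim K^2\log(edK)T_K/\omega_k$ for $k\ge1$. Also, $\sigma_0^{-2}\lesssim1/\omega_2$. Substituting in (10),
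$$\mathbb E_{\mathbb P}\bar I\lesssim\frac d{\omega_2}+K^4\log(edK)\,mT_K\lesssim d+K^4\log(edK)\,mT_K.$$
Choose
$$a^2=c\Big\{1\wedge\frac d{K^4\log(edK)\,mT_K}\Big\}.$$
For small $c$, both $a\le b/2$ and $a^2\mathbb E_{\mathbb P}\bar I\le d/4$ hold. The event $\mathcal E$ depends only on the parameters, and on it the population belongs to $\mathcal P_{d,s,K}$. Lemma 6 therefore gives $\mathcal R_{n,T,\alpha}(K)\ge sa^2/250$ for every $T$. ∎

## Appendix C. Auxiliary Technical Details

The following is a Gaussian variant of the $\ell_2$ mechanism of Duchi et al. (2018).

**Lemma 7.** *Let $\|\phi(x)\|_2\le1$ and $m\ge\Lambda^3$, and fix at most $8d^2$ unit vectors. An $\alpha$-LDP mechanism on $\lfloor n/\Lambda^3\rfloor$ users estimates $\mathbb E\phi(x)$ to within $\tau/2$ in all these directions, except with probability at most $16d^2e^{-c\Lambda}$.*

*Proof.* Each user draws a standard Gaussian vector $G$, and then a sign $\epsilon$ with conditional mean $\tanh(\alpha/2)\|\phi(x)\|_2\,\mathrm{sign}\langle G,\phi(x)\rangle$. Releasing $(G,\epsilon)$ is $\alpha$-LDP. Moreover,
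$$\mathbb E[\epsilon G\mid x]=\tanh(\alpha/2)\,\mathbb E|N(0,1)|\,\phi(x).$$
Rescale and average these vectors. For a unit vector $v$, the variable $\langle\epsilon G,v\rangle$ has the same modulus as a standard Gaussian, so it is sub-Gaussian. The error in direction $v$ thus exceeds $\tau/2$ with probability at most $2\exp(-cm\tau^2/\Lambda^3)=2e^{-c\Lambda}$. A union bound finishes the proof. ∎

**Lemma 8.** *Let $Cs\Lambda\le B\le d/16$, let $A\in\mathbb R^{B\times d}$ have independent $N(0,1/B)$ entries, and put $\Gamma=2\sqrt{\Lambda d/B}$.*

*(i) For fixed $y$, we have $\|Ay\|_2\le2\|y\|_2$ and $\|A^\top Ay\|_\infty\le\Gamma\|y\|_\infty$, except with probability at most $Cde^{-c\Lambda}$.*

*(ii) Fix a subspace $E$ of dimension at most $K$. With probability at least $0.99$, all columns of $A$ have norm at most two, and every $2s$-sparse $y$ and every $v\in E$ satisfy*
$$\|y\|_2\le C\sqrt{s\Lambda}\,\big\{\|A^\top A(y+v)\|_\infty+\|v\|_\infty\big\}.$$

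*Proof.* (i) The first bound is a chi-squared tail bound. For the second, $(A^\top Ay)_j-y_j$ is an average of $B$ independent centred sub-exponential variables of scale $O(\|y\|_2)$. By Bernstein's inequality, its modulus exceeds $\|y\|_2\sqrt{\Lambda/B}$ with probability at most $2e^{-c\Lambda}$. Take a union bound and use $\|y\|_2\le\sqrt d\|y\|_\infty$.

(ii) For $k\le N$, the singular values of an $N\times k$ standard Gaussian matrix lie in $\sqrt N\pm(\sqrt k+u)$ with probability at least $1-2e^{-u^2/2}$ (Vershynin, 2012, Corollary 5.35). Apply this to $\sqrt BA^\top$ with $u=\sqrt d/4$. Apply it also, with $u=\sqrt{s\Lambda}$, to the restriction of $\sqrt BA$ to each space $E+\mathbb R^J$ with $|J|\le2s$. By a union bound, with probability at least $0.99$:

- $\|A^\top z\|_2\ge\frac12\sqrt{d/B}\,\|z\|_2$ for all $z\in\mathbb R^B$;
- on each space $E+\mathbb R^J$, the singular values of $A$ lie in $1\pm\eta$, where $\eta=3\sqrt{s\Lambda/B}\le1/2$.

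The second property bounds the column norms. Let $x=y+v$, $J=\mathrm{supp}(y)$ and $\gamma=\|A^\top Ax\|_\infty$. The two properties give $\|x\|_2\le2\|Ax\|_2\le4\sqrt B\gamma$. They also give
$$\|x_J\|_2^2=\langle x_J,x\rangle\le\langle x_J,A^\top Ax\rangle+3\eta\|x_J\|_2\|x\|_2\le\big(\sqrt{2s}+12\eta\sqrt B\big)\gamma\,\|x_J\|_2 .$$
Finally, $\|y\|_2\le\|x_J\|_2+\sqrt{2s}\,\|v\|_\infty$. ∎

*Proof of Corollary 2.* (i) We have $s\le m^*\le d$, and direct substitution shows that $mT_K=d$ at $m=m^*$. Since $T_K$ is non-decreasing in $m$, the ratio $d/(mT_K)$ is at least $m^*/m$ when $m\le m^*$, and at most $m^*/m$ when $m\ge m^*$. Apply Theorem 1, noting that $T_K\le d/s$.

(ii) Zero weights are allowed, so the classes increase with $K$. Apply the lower bound of Theorem 1 with $K_0=2\lceil\log(ed/s)\rceil$. For this value, $T_{K_0}\le e$ and $K_0^4\log(edK_0)\lesssim\log^5(ed)$. ∎
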